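\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\id}{id}

\title{Continuous Equivariant Meta-Losses That Preserve Convexity\\ Are Limits of Multi-Point Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based meta-learning replaces each task loss by a meta-loss. The Moreau envelope inherits convexity and smoothness from the task, whereas the meta-losses of MAML and implicit MAML inherit neither. We determine which meta-losses inherit convexity. We allow any rule that is defined on convex $L$-smooth tasks in every dimension, is continuous in the task, and commutes with rigid motions, additive constants, changes of units and sums over independent blocks of parameters. Such a rule preserves convexity if and only if it is a pointwise limit of \emph{multi-point Moreau envelopes}, which couple finitely many adapted models through a quadratic form. An example shows that plain averages of Moreau envelopes do not suffice. Within this class, convexity implies smoothness, and we obtain three limits on the theory of Mishchenko, Hanzely and Richt\'arik (2023). First, among convexity-preserving rules that lower a linear task no more than a given Moreau envelope does, that envelope has the best smoothness constant and the best condition number, and no other rule attains either. Second, for inner stepsize $\alpha\le 1/(2L)$, no convexity-preserving rule improves the relative gradient error $(\alpha L)^{s+1}$ of their $s$-step method, which includes first-order MAML, by more than an absolute constant factor. Third, an average of the losses along finitely many gradient or proximal steps with fixed coefficients preserves convexity only if it equals the task loss.
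\end{abstract}

\section{Introduction}
Meta-learning looks for an initialization from which many tasks can be solved quickly. In its gradient-based form, one turns each task loss $f_i$ into a meta-loss and minimizes the average of the meta-losses. There are many ways to do this. Model-Agnostic Meta-Learning (MAML) uses the loss after one or several gradient steps \citep{finn2017}. Implicit MAML (iMAML) uses the loss after a proximal step \citep{rajeswaran2019}. Reptile \citep{nichol2018} has been associated with the average loss along the inner trajectory, and \citet{zhou2019} proposed the Moreau envelope.

\citet{mhr2023} argued that the last choice is the best behaved. The Moreau envelope with parameter $\alpha$ of a $\mu$-strongly convex, $L$-smooth task is $\frac{\mu}{1+\alpha\mu}$-strongly convex and $\frac{L}{1+\alpha L}$-smooth (their Lemma~1). First-order MAML (FO-MAML) and its $s$-step extension approximate the gradient of this envelope with relative errors $(\alpha L)^2$ and $(\alpha L)^{s+1}$ (their Lemma~2). In contrast, the iMAML objective of a convex smooth task can be nonconvex and nonsmooth (their Theorems~1 and~2), and they expected the same of Reptile's average loss. Their convergence rates rest on the two lemmas, and the gain over earlier bounds for FO-MAML comes largely from the change of objective. One may therefore hope that a further change of objective would gain more.

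In this work, we settle this question for all meta-losses that are continuous and share the symmetries of the objectives above. We assume nothing about how the meta-loss is computed. Our main result, Theorem~\ref{th:main}, says that such a meta-loss preserves convexity exactly when it is a limit of Moreau envelopes with several coupled inner variables. We then show that the constants of their Lemma~1 are optimal at a given amount of adaptation and single out the Moreau envelope (Theorem~\ref{th:optimal}), that for $\alpha L\le\frac12$ the error in their Lemma~2 is optimal up to a constant (Theorem~\ref{th:barrier}), and that their nonconvexity example extends to every nontrivial average of losses along a finite inner loop with fixed coefficients (Theorem~\ref{th:trajectory}).

\subsection{Related work}

\begin{table}[t]
\centering
\caption{Meta-losses on convex $L$-smooth tasks. Here $x_j$ is the $j$-th gradient descent iterate from $x$, $s\ge1$, and $\phi(\lambda)$ is the curvature of the meta-loss of a quadratic with curvature $\lambda$. By Theorem~\ref{th:quadratic}, convexity requires $\phi(\lambda)/\lambda$ to be an average of functions $(1+a\lambda)^{-1}$.}
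\label{tab:summary}
\small
\begin{tabular}{lllc}
\toprule
Method & Meta-loss & $\phi(\lambda)/\lambda$ & Preserves convexity\\
\midrule
$s$-step MAML & $f(x_s)$ & $(1-\alpha\lambda)^{2s}$ & no\\
iMAML & $f(\prox_{\alpha f}(x))$ & $(1+\alpha\lambda)^{-2}$ & no\\
Reptile (average loss) & $\frac1{s+1}\sum_{j=0}^s f(x_j)$ & $\frac1{s+1}\sum_{j=0}^s(1-\alpha\lambda)^{2j}$ & no\\
Moreau envelope & $\min_z\{f(z)+\frac1{2\alpha}\|z-x\|^2\}$ & $(1+\alpha\lambda)^{-1}$ & yes\\
\midrule
Multi-point envelope & Definition~\ref{def:envelope} & $\sum_j \nu_j(1+a_j\lambda)^{-1}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The closest work is that of \citet{mhr2023}, whose comparison of objectives we extend in Table~\ref{tab:summary}. Other papers examine one objective at a time. \citet{fallah2020} analyzed the nonsmooth MAML objective. \citet{finn2019} proved that it is convex for strongly convex tasks when the stepsize is small relative to bounds on the gradients and on the variation of the Hessians. \citet{molybog2020} and \citet{wang2020} studied its local minima and stationary points. \citet{chayti2024} showed that the implicit objective satisfies a generalized smoothness condition and gave a first-order method for it. The lower bounds of \citet{hanzely2020} fix the Moreau objective and range over algorithms, while ours range over objectives.

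Our main theorem is a nonlinear counterpart of the theorem of \citet{loewner1934} on monotone matrix functions. On quadratic tasks it reduces to L\"owner's integral formula, which we do not claim as new. That formula also underlies the operator means of \citet{kubo1980} and the exact interpolation norms of \citet{donoghue1967}. Means of convex functions in this spirit were constructed by \citet{fujii2003}; see also the proximal average of \citet{bauschke2008}. These constructions do not by themselves give a converse, and Proposition~\ref{pr:coupling} shows that L\"owner's formula does not persist for nonquadratic tasks.

Several of our tools are adapted from matrix analysis. Rotating a direct sum and dilating a contraction are standard devices for monotone matrix functions \citep{hansen1982}. \citet{ameur2003} characterized domination between quadratic $K$-functionals by the existence of a contraction, and \citet{palfia2020} represented monotone functions of several matrices by Schur complements. Our Lemma~\ref{lem:duality} and Theorem~\ref{th:main} are analogous statements for general convex functions. To our knowledge, they are new.

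Finally, classifying an operation by its symmetries has precedents in image processing \citep{alvarez1993}, convex duality \citep{artstein2009} and numerical integration \citep{mclachlan2016}. We require neither a semigroup law nor invertibility nor locality.

\section{Background and mathematical formulation}
We first say what we mean by a meta-loss, and then introduce the family that will turn out to generate all the convex ones.

\subsection{Notation}
We fix $L>0$ and write $\cF$ for the set of convex $L$-smooth functions $f\colon\R^d\to\R$, in all dimensions $d\ge1$. We call them \emph{tasks}. The convex conjugate of $f$ is $f^*$, and $(f\oplus h)(z,z')=f(z)+h(z')$. We write $q_\lambda=\frac\lambda2\|\cdot\|^2$, $\id(z)=z$ on $\R$, and $\iota_b$ for the function that is $0$ at $b$ and $+\infty$ elsewhere. A \emph{contraction} is a matrix of operator norm at most one, and $\|\cdot\|_*$ is the nuclear norm. For $a>-1/L$, let
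\begin{equation}\label{eq:moreau}
F^a_f(x)=\max_{g}\Big\{\ip gx-f^*(g)-\frac a2\|g\|^2\Big\}.
\end{equation}
For $a>0$ this is the Moreau envelope $\min_z\{f(z)+\frac1{2a}\|z-x\|^2\}$. For $a=0$ it is $f$, and for $a<0$ it is the worst-case version $\max_z\{f(z)-\frac1{2|a|}\|z-x\|^2\}$.

\subsection{Admissible meta-losses}
A \emph{meta-loss} $M$ assigns to every task $f$ on $\R^d$ a function $M_f\colon\R^d\to\R$. It \emph{preserves convexity} if every $M_f$ is convex. It \emph{preserves order} if $f\le h$ implies $M_f\le M_h$.

\begin{definition}\label{def:admissible}
A meta-loss is \emph{equivariant} if it satisfies (A1)--(A3), \emph{continuous} if it satisfies (A4), and \emph{admissible} if it satisfies all four.
\begin{enumerate}
\item[(A1)] If $h(z)=f(Uz+b)+c$ with $U$ orthogonal, then $M_h(x)=M_f(Ux+b)+c$.
\item[(A2)] If $h(z)=t^2f(z/t)$ with $t>0$, then $M_h(tx)=t^2M_f(x)$.
\item[(A3)] $M_{f\oplus h}=M_f\oplus M_h$.
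\item[(A4)] If tasks $f_n$ converge pointwise to a task $f$, then $M_{f_n}$ converges pointwise to $M_f$.
\end{enumerate}
\end{definition}

Condition (A2) says that the rule may have a stepsize but has no preferred unit of length. Condition (A3) says that blocks of parameters that do not interact are adapted independently. These conditions hold for every \emph{finite-step} meta-loss, by which we mean
\begin{equation}\label{eq:finite}
M_f(x)=\sum_{j=1}^m\theta_jf(z_j)+\sum_{j,k=1}^m r_{jk}\ip{\nabla f(z_j)}{\nabla f(z_k)},
\qquad z_j=x-\sum_{k\le j}c_{jk}\nabla f(z_k),
\end{equation}
with fixed real coefficients, $\sum_j\theta_j=1$ and $c_{jj}\ge0$. Step $j$ is explicit if $c_{jj}=0$ and proximal otherwise. This covers the first four rows of Table~\ref{tab:summary} and inner loops with momentum. The Moreau envelope is the case $m=1$, $c_{11}=\alpha$, $r_{11}=\alpha/2$. Rules with normalized steps, injected noise or separate training and validation losses fall outside Definition~\ref{def:admissible}.

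By (A1)--(A3), there are a function $\phi$ on $[0,L]$ and a number $\alpha_M$ such that, in every dimension,
\begin{equation}\label{eq:profile}
M_{q_\lambda}=q_{\phi(\lambda)},\qquad M_{\ip g\cdot}(x)=\ip gx-\frac{\alpha_M}2\|g\|^2.
\end{equation}
We call $\phi$ the \emph{profile} of $M$ and $\alpha_M$ its \emph{strength}. The envelope $F^a$ has profile $\frac\lambda{1+a\lambda}$ and strength $a$.

\subsection{Our main objects: multi-point Moreau envelopes}
\begin{definition}\label{def:envelope}
Let $w_1,\dots,w_m>0$ sum to one, and let $A$ be a symmetric $m\times m$ matrix with $A\succ-\frac1LI$. The \emph{multi-point Moreau envelope} with parameters $(w,A)$ is
\begin{equation}\label{eq:envelope}
E_f(x)=\max_{g_1,\dots,g_m}\Big\{\sum_jw_j\big(\ip{g_j}x-f^*(g_j)\big)-\frac12\sum_{j,k}\sqrt{w_jw_k}\,A_{jk}\ip{g_j}{g_k}\Big\}.
\end{equation}
\end{definition}
When $A\succ0$, Fenchel duality gives the more familiar form
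\[
E_f(x)=\min_{z_1,\dots,z_m}\Big\{\sum_jw_jf(z_j)+\frac12\sum_{j,k}\sqrt{w_jw_k}\,(A^{-1})_{jk}\ip{z_j-x}{z_k-x}\Big\}.
\]
Thus one adapts $m$ models to the same task and charges a joint quadratic penalty for their displacements. A diagonal $A$ gives the average $\sum_jw_jF_f^{A_{jj}}$.

\subsection{Formulation properties}
\begin{proposition}\label{pr:basic}
Finite-step meta-losses and multi-point envelopes are admissible. Multi-point envelopes preserve convexity and order, and a convex combination of two of them is again one. Moreover,
\begin{equation}\label{eq:gradient}
\nabla E_f(x)=\sum_jw_j\nabla f(z_j),\qquad\text{where}\quad z_j=x-\sum_k\sqrt{w_k/w_j}\,A_{jk}\nabla f(z_k).
\end{equation}
\end{proposition}
As with the ordinary envelope, the exact gradient involves no Hessians.

\section{Is every convex meta-loss an average of Moreau envelopes?}
This is the natural first guess. In this section we explain why it is plausible and why it is false.

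\subsection{Convexity forces order}
MAML does not preserve order. If we make a task steeper near the initialization, the first step becomes longer and can end at a lower loss. This behavior is incompatible with convexity.

\begin{lemma}\label{lem:order}
An admissible meta-loss that preserves convexity also preserves order.
\end{lemma}

The proof adds one coordinate along which a task slowly turns from $f$ into $h\ge f$. Convexity in this coordinate then compares $M_f$ with $M_h$. Order preservation, in turn, controls curvature.

\begin{theorem}\label{th:smooth}
Let $M$ be admissible and preserve convexity, and let $0\le\mu\le\lambda\le L$. If $f$ is $\mu$-strongly convex and $\lambda$-smooth, then $M_f$ is $\phi(\mu)$-strongly convex and $\phi(\lambda)$-smooth.
\end{theorem}

Both constants are attained by the task $q_\mu\oplus q_\lambda$. For $M=F^\alpha$, we recover the convex and strongly convex cases of Lemma~1 of \citet{mhr2023}. In particular, an admissible meta-loss that preserves convexity also preserves smoothness. The converse fails (Appendix~\ref{app:examples}).

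\subsection{Why averages are not enough}
On the task $\frac12\ip z{Hz}$, an admissible meta-loss equals $\frac12\ip x{\phi(H)x}$. By Lemma~\ref{lem:order}, convexity makes $\phi$ a monotone matrix function, and L\"owner's theorem represents it by the profiles $\frac\lambda{1+a\lambda}$. So quadratic tasks support the guess. Other tasks do not.

\begin{proposition}\label{pr:coupling}
The two-point envelope with $w=(\frac12,\frac12)$ and $A=\frac1L\left(\begin{smallmatrix}2&4\\4&8\end{smallmatrix}\right)$ is not a pointwise limit of averages of the envelopes $F^a$.
\end{proposition}
\begin{proof}
On $\R$, let $h(z)=\frac L2\max\{z,0\}^2$. Its conjugate is the restriction of $q_L^*$ to $g\ge0$. Hence $F^a_h(1)=F^a_{q_L}(1)$ for every $a$, and this equality passes to averages and limits. On the other hand, $E_{q_L}(1)$ is the maximum of
\[
\tfrac12(g_1+g_2)-\tfrac1{4L}\big(3g_1^2+8g_1g_2+9g_2^2\big)
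\]
over $\R^2$, and $E_h(1)$ is its maximum over $g_1,g_2\ge0$. The maximizers are $(5L/11,-L/11)$ and $(L/3,0)$, so $E_{q_L}(1)=L/11$ and $E_h(1)=L/12$.
\end{proof}

The coupling between the inner variables is therefore necessary. We now show that it is all that is needed.

\section{Complete characterization}

\subsection{Comparing two tasks by a contraction}
It is convenient to remove the smoothness constraint. Let $\Gamma$ be the set of proper closed convex functions, in all dimensions, and put
\[
(Su)(x)=\min_y\Big\{u(y)+\frac L2\|x-y\|^2\Big\}.
\]
The map $S$ is a bijection from $\Gamma$ to $\cF$ that preserves order in both directions (Appendix~\ref{app:facts}). For a meta-loss $M$ and $u\in\Gamma$, we write
\[
M[u]=M_{Su}(0).
\]
By (A1), these numbers determine $M$. Order only compares functions on the same space, but equivariance extends the comparison across dimensions.

\begin{lemma}\label{lem:contraction}
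Let $M$ be equivariant and preserve order. Let $u,v\in\Gamma$, possibly of different dimensions, and $c\in\R$. If a contraction $T$ satisfies $u(Ty)\le v(y)+c$ for all $y$, then $M[u]\le M[v]+c$.
\end{lemma}

The key step is a converse. If no such contraction exists, then a multi-point envelope witnesses this.

\begin{lemma}\label{lem:duality}
Let $u,v\in\Gamma$ and $c\in\R$. If $E[u]\le E[v]+c$ for every multi-point envelope $E$, then there is a contraction $T$ with $u(Ty)\le v(y)+c$ for all $y$.
\end{lemma}

The weights of the witness come from a mixed strategy in a game against the choice of $T$. Its matrix comes from a variational formula for the nuclear norm. Together, the two lemmas say that an inequality valid for all multi-point envelopes is valid for every equivariant meta-loss that preserves order.

\subsection{Main results}
\begin{theorem}\label{th:main}
For an admissible meta-loss $M$, the following are equivalent.
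\begin{enumerate}
\item[(a)] $M$ preserves convexity.
\item[(b)] $M$ preserves order.
\item[(c)] There is a sequence of multi-point Moreau envelopes $E^1,E^2,\dots$ such that $E^n_f(x)\to M_f(x)$ for every task $f$, in every dimension, and every $x$.
\end{enumerate}
\end{theorem}

One sequence serves all tasks. Since the functions in (c) are convex and differentiable, their gradients converge as well. By \eqref{eq:gradient}, $\nabla M_f(x)$ is then a limit of weighted averages of task gradients, with weights that do not depend on $f$ or $x$.

On quadratic tasks the coupling is invisible, and we recover L\"owner's formula.

\begin{theorem}\label{th:quadratic}
Let $M$ be admissible and preserve convexity. There is a probability measure $\nu$ on $(-1/L,\infty)$ with mean $\alpha_M$ such that
\begin{equation}\label{eq:loewner}
\phi(\lambda)=\int\frac{\lambda}{1+a\lambda}\,d\nu(a),\qquad 0\le\lambda\le L,
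\end{equation}
and $M_f=\int F^a_f\,d\nu(a)$ for every quadratic task $f$. Moreover, $\chi(\lambda)=\frac1{\phi(\lambda)}-\frac1\lambda$ is a nonincreasing convex function of $\zeta=\frac{\lambda}{L-\lambda}$ for $0<\lambda<L$.
\end{theorem}

The number $\chi(\lambda)$ is the parameter of the Moreau envelope that agrees with $M$ on $q_\lambda$.

\subsection{Lower bounds}
Taking $\alpha\to\infty$ makes the Moreau envelope perfectly conditioned, so a fair comparison must limit the amount of adaptation. We do this through the strength $\alpha_M$.

\begin{theorem}\label{th:optimal}
Let $M$ be admissible and preserve convexity. Then every task $f$ satisfies
\begin{equation}\label{eq:sandwich}
F_f^{\alpha_M}\le M_f\le F_f^{\chi(L)}.
\end{equation}
If $\alpha_M\le\alpha$ and $0<\mu<L$, then
\begin{equation}\label{eq:conditioning}
\phi(L)\ge\frac L{1+\alpha L}\qquad\text{and}\qquad\frac{\phi(L)}{\phi(\mu)}\ge\frac L\mu\cdot\frac{1+\alpha\mu}{1+\alpha L}.
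\end{equation}
If either bound in \eqref{eq:conditioning} is an equality, then $M_f=F^\alpha_f$ for every task $f$.
\end{theorem}

By Theorem~\ref{th:smooth}, the left-hand sides of \eqref{eq:conditioning} are the worst-case smoothness constant and condition number of $M_f$. The right-hand sides are the values in Lemma~1 of \citet{mhr2023}. The restriction $\alpha_M\le\alpha$ has a direct meaning: by \eqref{eq:profile} and \eqref{eq:sandwich}, it is equivalent to $M_f\ge f-\frac\alpha2\|\nabla f\|^2$ for all tasks.

Next, we turn to the algorithms. The $s$-step method of \citet[Algorithm~3]{mhr2023} sets $z_0=x$ and $z_{j+1}=x-\alpha\nabla f(z_j)$, and moves along $\nabla f(z_s)$. FO-MAML is the case $s=1$. Their Lemma~2 gives the inequality below for $M=F^\alpha$ with $\delta=(\alpha L)^{s+1}$.

\begin{theorem}\label{th:barrier}
Let $s\ge1$ and $0<\alpha\le\frac1{2L}$. Let $M$ be admissible and preserve convexity, with any strength. Suppose that
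\[
\|\nabla f(z_s)-\nabla M_f(x)\|\le\delta\,\|\nabla M_f(x)\|
\]
for all one-dimensional quadratic tasks $f$ and all $x$. Then $\delta\ge\frac1{20}(\alpha L)^{s+1}$ if $s$ is odd, and $\delta\ge10^{-6}(\alpha L)^{s+1}$ if $s$ is even.
\end{theorem}

So reading FO-MAML as a method for Moreau envelopes is, up to a factor of $20$, the most accurate reading that admissible convex objectives allow. We did not optimize the constants.

Finally, we show that the nonconvexity of iMAML cannot be repaired by redesigning the inner loop within the family \eqref{eq:finite}.

\begin{theorem}\label{th:trajectory}
Let $M$ be a finite-step meta-loss \eqref{eq:finite}. Suppose that either
\begin{enumerate}
\item[(a)] all $\theta_j\ge0$ and all $r_{jk}=0$, so that $M$ is an average of losses along the trajectory; or
\item[(b)] all $c_{jj}=0$, so that every step is explicit.
\end{enumerate}
Then either $M_f=f$ for every task, or $M_f$ is nonconvex for some strongly convex, infinitely differentiable task $f$ with Lipschitz Hessian.
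\end{theorem}

The Moreau envelope escapes both cases by combining a proximal step with a penalty. Case (a) includes Reptile's average loss. Together with the last example in Appendix~\ref{app:examples}, this confirms the expectation of \citet[Table~1]{mhr2023} that this loss is nonconvex and nonsmooth.

\section{Conclusion}
We characterized the admissible meta-losses that preserve convexity on convex $L$-smooth tasks: they are the limits of multi-point Moreau envelopes. This class is strictly larger than the closure of the averages of ordinary envelopes. Nevertheless, none of its members is better conditioned than the Moreau envelope of the same strength, and for $\alpha L\le\frac12$ none is tracked by FO-MAML with a smaller order of error. Two questions remain open. We have not characterized the larger class of meta-losses that preserve only smoothness. We also do not know what replaces Theorem~\ref{th:main} when (A2) is dropped, which would admit noisy and Bayesian adaptation.

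\appendix

\section{Additional examples}\label{app:examples}

\paragraph{Condition (A2) is needed.} The Gaussian smoothing $M_f(x)=\mathbb E f(x+\xi)$, with $\xi$ standard normal, preserves convexity and satisfies (A1), (A3) and (A4). It is not a limit of multi-point envelopes, since $M_{q_L}(0)>0$ while $E_{q_L}(0)=0$ for every envelope $E$.

\paragraph{Condition (A4) is needed.} The rule $M_f=f+\inf_z\|\nabla f(z)\|^2$ is equivariant and preserves convexity. The tasks $f=S(\id)$ and $h=S(\max\{\id,0\})$ satisfy $f\le h$ and coincide on $[1/L,\infty)$, but $M_f=f+1$ and $M_h=h$. So $M$ does not preserve order and is not a limit of envelopes.

\paragraph{Smoothness does not imply convexity.} For $\alpha>0$, the rule $M_f=2f-F^\alpha_f$ is admissible, and $M_f$ is always $3L$-smooth. For $f(z)=z+\frac L2\min\{z,0\}^2$, we have $M_f''=-\frac L{1+\alpha L}$ on $(0,\alpha)$.

\paragraph{Reptile's average loss is nonsmooth.} Let $f(z)=z+\frac L2\max\{z,0\}^2$. For $x$ near zero, the gradient descent iterates are $x_j=x-j\alpha-\alpha L\max\{x,0\}<0$ for $j\ge1$. The derivative of $\frac1{s+1}\sum_{j=0}^sf(x_j)$ therefore drops by $\frac s{s+1}\alpha L$ at $x=0$.

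\section{Proofs}

\subsection{Basic facts}\label{app:facts}
\paragraph{The map $S$.} A function $f$ is convex and $L$-smooth exactly when $f^*-q_{1/L}\in\Gamma$. Since
\begin{equation}\label{eq:conjugate}
(Su)^*=u^*+q_{1/L},
\end{equation}
the map $S\colon\Gamma\to\cF$ is a bijection, and $u\le v$ if and only if $Su\le Sv$. Directly from its definition, $S$ commutes with the operations in (A1)--(A3). Hence an equivariant $M$ satisfies, for orthogonal $U$ and $t>0$,
\begin{equation}\label{eq:rules}
M[u\circ U+c]=M[u]+c,\qquad M[t^2u(\cdot/t)]=t^2M[u],\qquad M[u\oplus v]=M[u]+M[v].
\end{equation}
The functions $0$ and $\iota_0$ are unchanged by rescaling, so $M[0]=M[\iota_0]=0$. Splitting into coordinates, reflecting and rescaling, we also get
\begin{equation}\label{eq:atoms}
M[\iota_b]=\|b\|^2M[\iota_1],\qquad M[\ip g\cdot]=\|g\|^2M[\id].
\end{equation}

\paragraph{Convergence.} If finite convex functions converge pointwise to a finite function, then they converge locally uniformly. If all of them, including the limit, are differentiable, then so do their gradients \citep[Theorems~10.8 and~25.7]{rockafellar1970}. Minimum values of convex functions converge under locally uniform convergence to a strongly convex limit. Therefore, for finite convex $u_n$ and $u$, pointwise convergence $u_n\to u$ implies $Su_n\to Su$ pointwise.

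\paragraph{The nuclear norm.} We use the following formula of \citet{alberti1983}. For matrices $G$ and $Y$ with $m$ rows each and any $\varepsilon>0$, there is an $m\times m$ matrix $B\succ0$ with
\begin{equation}\label{eq:alberti}
\tfrac12\tr(G^\top BG)+\tfrac12\tr(Y^\top B^{-1}Y)<\|G^\top Y\|_*+\varepsilon.
\end{equation}
To verify it, put $P=GG^\top+tI$ and $Q=YY^\top+tI$ for $t>0$, and take $B=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$. Then $BPB=Q$, so $\tr(BP)=\tr(B^{-1}Q)=\tr(P^{1/2}QP^{1/2})^{1/2}$. This number bounds the left-hand side of \eqref{eq:alberti}. As $t\to0$, it tends to the sum of the square roots of the eigenvalues of $GG^\top YY^\top$, which is $\|G^\top Y\|_*$.

\paragraph{Two forms of an envelope.} Let $E$ have parameters $(w,A)$ and put $B=A+\frac1LI\succ0$. Given vectors $g_j$ and $y_j$, let $G$ and $Y$ be the matrices with rows $\sqrt{w_j}\,g_j^\top$ and $\sqrt{w_j}\,y_j^\top$. By \eqref{eq:conjugate} and Fenchel duality,
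\begin{equation}\label{eq:twoforms}
E[u]=\max_{g}\Big\{-\sum_jw_ju^*(g_j)-\tfrac12\tr(G^\top BG)\Big\}
=\min_{y}\Big\{\sum_jw_ju(y_j)+\tfrac12\tr(Y^\top B^{-1}Y)\Big\}.
\end{equation}
The same substitution shows that the objective in \eqref{eq:envelope} is strongly concave, with a modulus that depends only on $w$, $A$ and $L$.

\subsection{Proof of Proposition~\ref{pr:basic}}
\begin{proof}
Consider first a finite-step meta-loss. Under the operations in (A1)--(A3), the points $z_j$ transform in the same way as $x$, which gives equivariance. For (A4), use induction on $j$, the locally uniform convergence of values and gradients, and the bound
\[
\|\prox_{cf_n}(y_n)-z\|\le\|y_n-y\|+c\,\|\nabla f_n(z)-\nabla f(z)\|,\qquad z=\prox_{cf}(y).
\]
This bound holds because $z=\prox_{cf_n}(y+c\nabla f_n(z)-c\nabla f(z))$ and proximal maps are nonexpansive.

Now let $E$ be an envelope. It is a maximum of affine functions of $x$, so it preserves convexity. It preserves order because $f\le h$ implies $f^*\ge h^*$. The functions $h$ in (A1) and (A2) have conjugates $f^*(Ug)-\ip{Ug}b-c$ and $t^2f^*(g/t)$, and $(f\oplus h)^*=f^*\oplus h^*$. Substituting these into \eqref{eq:envelope} gives equivariance. The combination $\theta E'+(1-\theta)E''$ with $0<\theta<1$ is the envelope with weights $(\theta w',(1-\theta)w'')$ and block-diagonal matrix with blocks $A'$ and $A''$.

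By strong concavity, the maximizer $(g_j)$ in \eqref{eq:envelope} is unique and $\nabla E_f(x)=\sum_jw_jg_j$. Its optimality condition says that $z_j=x-\sum_k\sqrt{w_k/w_j}A_{jk}g_k$ belongs to $\partial f^*(g_j)$, that is, $g_j=\nabla f(z_j)$. This is \eqref{eq:gradient}.

For (A4), let $f_n\to f$, and let $J_n$ be the objective in \eqref{eq:envelope} for $f_n$. Put $g^n_j=\nabla f_n(z_j)$, so that $g^n_j\to g_j$. Since $f_n^*(g_j^n)=\ip{g_j^n}{z_j}-f_n(z_j)\to f^*(g_j)$, we have $J_n(g^n)\to E_f(x)$. At $g^n$, the function $J_n$ has a supergradient with components $\sum_k\sqrt{w_jw_k}A_{jk}(g_k-g_k^n)\to0$. Uniform strong concavity gives $\max J_n-J_n(g^n)\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}
\begin{proof}
By (A1), it suffices to show that $u\le v$ implies $M[u]\le M[v]$. Assume first that $u$ and $v$ are finite on $\R^d$. For $\varepsilon>0$, define a finite convex function on $\R^{d+1}$ by
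\[
k_\varepsilon(z,r)=\max\{u(z),\,v(z)+\varepsilon r\}.
\]
By hypothesis and (A1), the function
\[
\beta_\varepsilon(t)=M_{Sk_\varepsilon}(0,t)=M[k_\varepsilon(\cdot,\cdot+t)]
\]
is convex on $\R$. As $t\to-\infty$, we have $k_\varepsilon(\cdot,\cdot+t)\to u\oplus0$ pointwise. So (A4) and \eqref{eq:rules} give $\beta_\varepsilon(t)\to M[u]$. A convex function with a finite limit at $-\infty$ is nondecreasing, and hence $M[k_\varepsilon]=\beta_\varepsilon(0)\ge M[u]$. As $\varepsilon\to0$, we have $k_\varepsilon\to\max\{u,v\}\oplus0=v\oplus0$. Using (A4) again, we get $M[v]\ge M[u]$.

For general $u\le v$, let $u_t\le v_t$ be their Moreau envelopes with parameter $t>0$. These are finite, so $M[u_t]\le M[v_t]$. Moreover, $Su_t=F^t_{Su}\to Su$ pointwise as $t\to0$, and likewise for $v$. One more use of (A4) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:smooth}}
\begin{proof}
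Let $h(p,r)=f\big(\frac{p+r}{\sqrt2}\big)+f\big(\frac{p-r}{\sqrt2}\big)$, which is $f\oplus f$ composed with an orthogonal map. Let $\tilde f=2f(\cdot/\sqrt2)$. Strong convexity and smoothness of $f$ give
\[
\tilde f\oplus q_\mu\le h\le\tilde f\oplus q_\lambda,
\]
and all three functions are tasks. Apply Lemma~\ref{lem:order} and evaluate at $(p,r)=(\sqrt2x,\sqrt2y)$. By (A1)--(A3) and \eqref{eq:profile},
\[
2M_f(x)+\phi(\mu)\|y\|^2\le M_f(x+y)+M_f(x-y)\le2M_f(x)+\phi(\lambda)\|y\|^2.
\]
Thus $M_f-q_{\phi(\mu)}$ and $q_{\phi(\lambda)}-M_f$ are midpoint convex. They are continuous because $M_f$ is finite and convex, so they are convex. The first property is $\phi(\mu)$-strong convexity. For a convex function, the second is equivalent to $\phi(\lambda)$-smoothness.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contraction}}
\begin{proof}
Let $u$ be defined on $\R^{d'}$ and $v$ on $\R^d$. The dilation of \citet{halmos1950},
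\[
U=\begin{pmatrix}T&(I-TT^\top)^{1/2}\\(I-T^\top T)^{1/2}&-T^\top\end{pmatrix}\colon\ \R^d\times\R^{d'}\to\R^{d'}\times\R^d,
\]
is orthogonal. We claim that $(u\oplus0)\circ U\le(v+c)\oplus\iota_0$. At a point $(y,y')$ with $y'\ne0$, the right-hand side is infinite. At $(y,0)$, the claim is the hypothesis $u(Ty)\le v(y)+c$. Order preservation and \eqref{eq:rules} now give $M[u]+M[0]\le M[v]+c+M[\iota_0]$, and $M[0]=M[\iota_0]=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:duality}}
\begin{proof}
Suppose that no such contraction exists. For $g\in\dom u^*$ and $y\in\dom v$, consider the affine function
\[
\ell_{g,y}(T)=\ip g{Ty}-u^*(g)-v(y)-c.
\]
Since $u=u^{**}$, every contraction $T$ has $\ell_{g,y}(T)>0$ for some pair $(g,y)$. The contractions form a compact set, so finitely many pairs $(g_j,y_j)$ suffice. That is, $\min_T\max_j\ell_{g_j,y_j}(T)>0$.

The set of contractions is also convex. By the minimax theorem, there is a probability vector $w$ such that
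\[
\varepsilon:=\min_T\sum_jw_j\,\ell_{g_j,y_j}(T)>0.
\]
We discard the pairs with zero weight. Let $G$ and $Y$ have rows $\sqrt{w_j}\,g_j^\top$ and $\sqrt{w_j}\,y_j^\top$, so that $G^\top Y=\sum_jw_jg_jy_j^\top$. The nuclear norm is dual to the operator norm, and therefore
\[
\varepsilon=-\|G^\top Y\|_*-\sum_jw_ju^*(g_j)-\sum_jw_jv(y_j)-c.
\]
Choose $B\succ0$ as in \eqref{eq:alberti} for this $\varepsilon$, and let $E$ be the envelope with parameters $(w,B-\frac1LI)$. We bound $E[u]$ from below by the first form in \eqref{eq:twoforms}, and $E[v]$ from above by the second:
\begin{align*}
E[u]-E[v]-c&\ge-\sum_jw_ju^*(g_j)-\tfrac12\tr(G^\top BG)-\sum_jw_jv(y_j)-\tfrac12\tr(Y^\top B^{-1}Y)-c\\
&>-\|G^\top Y\|_*-\varepsilon-\sum_jw_ju^*(g_j)-\sum_jw_jv(y_j)-c=0.
\end{align*}
This contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Lemma~\ref{lem:order} shows that (a) implies (b). A pointwise limit of convex functions is convex, so (c) implies (a). We now assume (b) and prove (c).

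\emph{Step 1: finitely many tasks.} Fix $u_1,\dots,u_N\in\Gamma$. By Proposition~\ref{pr:basic}, the set
\[
K=\{(E[u_1],\dots,E[u_N]) : E\text{ is a multi-point envelope}\}\subseteq\R^N
\]
is convex. We claim that its closure contains $(M[u_1],\dots,M[u_N])$. Otherwise, there are real numbers $t_1,\dots,t_N$ and $c$ such that
\begin{equation}\label{eq:separate}
\sum_it_iE[u_i]\le c<\sum_it_iM[u_i]\qquad\text{for every envelope }E.
\end{equation}
Define
\[
u=0\oplus\bigoplus_{i:\,t_i>0}t_i\,u_i\big(\cdot/\sqrt{t_i}\big),\qquad
v=0\oplus\bigoplus_{i:\,t_i<0}|t_i|\,u_i\big(\cdot/\sqrt{|t_i|}\big),
\]
where the one-dimensional summand $0$ only prevents an empty sum. By \eqref{eq:rules}, inequality \eqref{eq:separate} reads $E[u]-E[v]\le c<M[u]-M[v]$. Lemma~\ref{lem:duality} provides a contraction $T$ with $u\circ T\le v+c$. Then Lemma~\ref{lem:contraction} gives $M[u]-M[v]\le c$, a contradiction.

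\emph{Step 2: choice of the sequence.} For a finite nonempty set $P\subset\mathbb Q^d\times\mathbb Q$, let $u_P^+$ be the largest convex function with $u_P^+(y)\le t$ for all $(y,t)\in P$. Let $u_P^-(y)=\max_{(g,t)\in P}\{\ip gy-t\}$. Over all $d$ and $P$, these functions form a countable subset of $\Gamma$ that contains $\iota_1$ and $\id$. Enumerate it. By Step~1, we can choose an envelope $E^n$ with $|E^n[u]-M[u]|\le1/n$ for its first $n$ members $u$. Then $E^n[u]\to M[u]$ for every member.

\emph{Step 3: full-dimensional domains.} Suppose that both $\dom u$ and $\dom u^*$ have nonempty interior. Then the rational points are dense in $\epi u$ and in $\epi u^*$. Exhaust them by increasing finite sets $P_j$ and $Q_j$, respectively, so that $u^-_{Q_j}\le u\le u^+_{P_j}$. The formulas
\[
Su(x)=\inf_{(y,t)\in\epi u}\Big\{t+\frac L2\|x-y\|^2\Big\}=\sup_{(g,t)\in\epi u^*}\Big\{\ip gx-t-\frac{\|g\|^2}{2L}\Big\}
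\]
show that $Su^+_{P_j}$ and $Su^-_{Q_j}$ both converge pointwise to $Su$. Since envelopes preserve order, Step~2 gives
\[
M[u^-_{Q_j}]\le\liminf_nE^n[u]\le\limsup_nE^n[u]\le M[u^+_{P_j}].
\]
By (A4), both outer terms tend to $M[u]$ as $j\to\infty$.

\emph{Step 4: general tasks.} Let $u\in\Gamma$. In orthonormal coordinates adapted to the affine hull of $\dom u$, we have $u=u_1\oplus\iota_b$, where $\dom u_1$ has nonempty interior. Applying the same argument to $u_1^*$ gives $u_1=u_2\oplus\ip g\cdot$, where $\dom u_2^*$ has nonempty interior. So does $\dom u_2$, because $\dom u_1$ is its product with a linear space. A summand of dimension zero is read as a constant.

By \eqref{eq:rules} and \eqref{eq:atoms},
\[
M[u]=M[u_2]+\|g\|^2M[\id]+\|b\|^2M[\iota_1],
\]
and the same identity holds for every $E^n$. Steps~2 and~3 give $E^n[u]\to M[u]$. Finally, given a task $f$ and a point $x$, choose $u$ with $Su=f(\cdot+x)$. Then $E^n_f(x)\to M_f(x)$ by (A1).
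\end{proof}

\subsection{Proof of Theorem~\ref{th:quadratic}}
\begin{proof}
Consider an envelope with parameters $(w,A)$, and let $\omega=(\sqrt{w_1},\dots,\sqrt{w_m})$, a unit vector. Evaluating \eqref{eq:envelope} on $q_\lambda$ and on $\id$ shows that its profile is $\omega^\top(A+\frac1\lambda I)^{-1}\omega$ and its strength is $\omega^\top A\omega$. Hence \eqref{eq:loewner} holds for it, with $\nu$ the spectral measure of $A$ at $\omega$, and the mean of $\nu$ is the strength.

Let $\nu_n$ be these measures for the sequence in Theorem~\ref{th:main}. They are supported on $[-1/L,\infty)$ and their means converge, so they are tight. Let $\nu$ be the weak limit of a subsequence. For $\lambda<L$, the integrand in \eqref{eq:loewner} is bounded and continuous on $[-1/L,\infty)$, so \eqref{eq:loewner} holds for $M$. As $\lambda\uparrow L$, the integrand increases and $\phi(\lambda)\to\phi(L)$ by (A4). By monotone convergence, \eqref{eq:loewner} holds at $\lambda=L$ and $\nu$ has no atom at $-1/L$. In particular, $\phi>0$ on $(0,L]$.

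To find the mean, take $f_\lambda(z)=z+\frac\lambda2z^2=q_\lambda(z+\frac1\lambda)-\frac1{2\lambda}$. By (A1),
\begin{equation}\label{eq:mean}
-2M_{f_\lambda}(0)=\frac1\lambda-\frac{\phi(\lambda)}{\lambda^2}=\int\frac a{1+a\lambda}\,d\nu(a).
\end{equation}
As $\lambda\downarrow0$, the left-hand side tends to $\alpha_M$ by (A4). The integrand increases to $a$ and is at least $-2/L$ for $\lambda\le L/2$. Thus $\int a\,d\nu=\alpha_M$. Up to a rigid motion and a constant, a quadratic task is a direct sum of one-dimensional tasks that are linear or of the form $q_\lambda$. So $M_f=\int F^a_f\,d\nu(a)$ follows from \eqref{eq:profile}.

For the last claim, return to a single envelope. Choose an orthonormal basis that starts with $\omega$ and diagonalizes the compression of $A$ to $\omega^\perp$. Let $a_0,d_1,\dots,d_{m-1}$ be the diagonal entries of $A$ in this basis, and let $b_i$ be the remaining entries of its first row. Put $d_i'=d_i+1/L>0$. Since $\frac1\lambda=\frac1L+\frac1{L\zeta}$, the Schur complement formula gives
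\[
\chi(\lambda)=a_0-\sum_i\frac{b_i^2}{d_i+1/\lambda}=a_0-\sum_ib_i^2\,\frac{L\zeta}{1+d_i'L\zeta}.
\]
This is nonincreasing and convex in $\zeta>0$. Both properties pass to the limit $M$, because its profile is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{th:optimal}}
\begin{proof}
Let $f=Su$. For $g\in\dom f^*$ and $y\in\dom u$, we have
\[
\ip g\cdot-f^*(g)\le f\le u(y)+q_L(\cdot-y),
\]
and both bounds are tasks. Lemma~\ref{lem:order}, (A1) and \eqref{eq:profile} give
\[
\ip gx-f^*(g)-\frac{\alpha_M}2\|g\|^2\le M_f(x)\le u(y)+\frac{\phi(L)}2\|x-y\|^2.
\]
The supremum of the left-hand side over $g$ is $F_f^{\alpha_M}(x)$. The infimum of the right-hand side over $y$ is the Moreau envelope of $u$ with parameter $1/\phi(L)$, which equals $F_f^{\chi(L)}(x)$ by \eqref{eq:moreau} and \eqref{eq:conjugate}. This proves \eqref{eq:sandwich}.

Applying \eqref{eq:sandwich} to $q_\mu$ yields $\chi(L)\le\chi(\mu)\le\alpha_M\le\alpha$. Hence $\phi(L)=(\frac1L+\chi(L))^{-1}\ge\frac L{1+\alpha L}$. The function $t\mapsto\frac{1/\mu+t}{1/L+t}$ is strictly decreasing on $(-1/L,\infty)$, so
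\[
\frac{\phi(L)}{\phi(\mu)}=\frac{1/\mu+\chi(\mu)}{1/L+\chi(L)}\ge\frac{1/\mu+\chi(L)}{1/L+\chi(L)}\ge\frac{1/\mu+\alpha}{1/L+\alpha}.
\]
Equality in either bound of \eqref{eq:conditioning} forces $\chi(L)=\alpha$. Then $\alpha_M=\alpha$ too, and the two sides of \eqref{eq:sandwich} coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{th:barrier}}
\begin{proof}
Take $f=q_\lambda$ with $\lambda=\ell L$ and $0<\ell\le1$, and put $t=\alpha\lambda\le\frac12$. Then $\nabla f(z_s)=\lambda px$, where
\[
p=\sum_{j=0}^s(-t)^j=\frac{1-(-t)^{s+1}}{1+t}\in\Big[\frac12,1\Big].
\]
Since $\nabla M_f(x)=\phi(\lambda)x$ and $\phi(\lambda)>0$, the hypothesis says that $\lambda p/\phi(\lambda)=1+\eta$ with $|\eta|\le\delta$. Consequently,
\[
\chi(\lambda)-\alpha=\frac{1+\eta}{\lambda p}-\frac{1+t}\lambda=\frac{\eta+(-t)^{s+1}}{\lambda p}.
\]
Set $\delta'=\delta/(\alpha L)^{s+1}$ and $D(\ell)=(-1)^{s+1}L(\chi(\ell L)-\alpha)/(\alpha L)^{s+1}$. As $1\le1/p\le2$, we obtain
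\begin{equation}\label{eq:D}
\ell^s-\frac{2\delta'}\ell\le D(\ell)\le2\ell^s+\frac{2\delta'}\ell.
\end{equation}

If $s$ is odd, then $D(1)\le D(\frac14)$, because $\chi(L)\le\chi(L/4)$ as shown in the previous proof. By \eqref{eq:D}, $1-2\delta'\le\frac12+8\delta'$. Hence $\delta'\ge\frac1{20}$.

If $s\ge2$ is even, then $D$ is a concave function of $\zeta=\ell/(1-\ell)$ by Theorem~\ref{th:quadratic}. Let $D_1,D_2,D_3$ be its values at $\zeta=s$, $s/98$ and $s/196$. At these points, $1/\ell=1+1/\zeta$ is at most $\frac32$, $50$ and $99$, respectively. We also have $(1+1/s)^{-s}\ge\frac13$ and $(1+98/s)^{-s}\le50^{-2}$. So \eqref{eq:D} gives
\[
D_1\ge\frac13-3\delta',\qquad D_2\le\frac1{1250}+100\,\delta',\qquad D_3\ge-198\,\delta'.
\]
Since $\frac1{98}=\frac1{195}+\frac{194}{195}\cdot\frac1{196}$, concavity implies
\[
D_2\ge\frac1{195}D_1+\frac{194}{195}D_3\ge\frac1{585}-198\,\delta'.
\]
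Therefore $298\,\delta'\ge\frac1{585}-\frac1{1250}>9\cdot10^{-4}$, and $\delta'>10^{-6}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trajectory}}
\begin{proof}
Every task $f$ is a pointwise limit of strongly convex, infinitely differentiable tasks with Lipschitz Hessian. Indeed, one can take $(1-\varepsilon)f_\varepsilon+\varepsilon q_L$, where $f_\varepsilon$ is a mollification of $f$. If $M$ is convex on all these tasks, then it preserves convexity by (A4). We assume this and show that $M_f=f$.

On $q_\lambda$, the points in \eqref{eq:finite} are $z_j=\rho_j(\lambda)x$. Here $\rho_j$ is a real rational function with $\rho_j(0)=1$, whose poles lie among the real numbers $-1/c_{kk}$. Thus
\[
\psi(\lambda):=\frac{\phi(\lambda)}\lambda=\sum_j\theta_j\rho_j(\lambda)^2+2\lambda\sum_{j,k}r_{jk}\rho_j(\lambda)\rho_k(\lambda)
\]
is rational, has only real poles, and satisfies $\psi(0)=1$. By Theorem~\ref{th:quadratic}, $\psi(\lambda)=\int(1+a\lambda)^{-1}d\nu(a)$ on $(0,L)$. Both sides are analytic on the connected open set $(\mathbb C\setminus\R)\cup(0,L)$, so they agree there. For real $a$ we have $|1+a\lambda|\ge|\operatorname{Im}\lambda|/|\lambda|$, and hence
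\[
|\psi(\lambda)|\le\frac{|\lambda|}{|\operatorname{Im}\lambda|},\qquad\lambda\notin\R.
\]
It follows that every pole of $\psi$ is simple and that $\psi$ is bounded on the imaginary axis.

In case (a), $\psi$ is nonnegative on the real line, so it has no simple real pole. In case (b), the $\rho_j$ are polynomials. In both cases $\psi$ is a polynomial that is bounded on a line, so $\psi\equiv1$. Then $\chi(L)=0$, and letting $\lambda\to0$ in \eqref{eq:mean} gives $\alpha_M=0$. By \eqref{eq:sandwich}, $M_f=F^0_f=f$ for every task.
\end{proof}

\end{document}
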